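# The Price of Out-of-Sample Extension in Binary Multidimensional Scaling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Binary multidimensional scaling (BMDS) assigns unconstrained $d$-bit codes to unit vectors in $\mathbb R^m$ so as to minimize the stress, the mean squared error of their inner products. It then codes new points by linear perceptrons without offsets. We determine how much this second step can lose and how much of the loss is necessary. For large $m$ and $d$ divisible by 8, we construct data with optimal stress $O(1/\min\{m,d\})$ on which every such perceptron has stress bounded below by a constant. This holds even against freely chosen database codes and under arbitrary online updates. We also give a matching upper bound. In contrast, for i.i.d. or randomly ordered data, any code for the first $s$ points extends to all the others with an expected increase in stress of $O(s^{-1/2}\log^{7/2}(2\min\{d,s\}))$, in every dimension. A polynomial-time version loses a further $1/d$. The rate $s^{-1/2}$ cannot be improved for any $d$, and the polylogarithmic dependence on $d$ fails for general codebooks.**

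***Index Terms*— Hashing, multidimensional scaling, out-of-sample extension, sample complexity, lower bounds.**

## I. Introduction

Learned hashing replaces feature vectors by short binary codes whose Hamming distances imitate the original distances. A hashing method has two tasks. It must code the training set, and it must code points that it has not seen.

Huang and Lin [1] treat these tasks differently. Their BMDS optimizes the training codes as free variables, because a prescribed family of hash functions may be too weak. For a new point they pose a binary least squares problem against the database. They approximate its solution by quantized least squares (QLS), which is a linear perceptron. The same approximation underlies their sampling and online schemes.

This design raises two questions. First, if free codes are stronger than perceptrons, does the advantage survive when new points are coded by perceptrons? Second, a free code for $s$ points has $sd$ unconstrained bits. Might its low training error be overfitting that no extension can reproduce?

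We answer both questions for the objective of [1]. The contributions are as follows.

- **Perceptrons can lose the whole advantage.** Let $r=\min\{m,d\}$, with $m$ large and $d$ divisible by 8. Among data that admit stress $\eta\le1/r$, the worst stress of the best perceptron is $\Theta(\sqrt{r\eta})$. The lower bound covers the query, sampling and online schemes of [1].
- **Free codes hardly overfit.** Suppose the out-of-sample problem of [1] is solved exactly on i.i.d. or randomly ordered data. Then the error on new points exceeds the training error by $s^{-1/2}$ times a polylogarithmic factor, in expectation and for every training code. Thus $O(\varepsilon^{-2}\log^7(2/\varepsilon))$ samples give additive error $\varepsilon$, whatever the dimension, code length and database size. A convex relaxation loses only $1/d$ more.
- **The guarantee is nearly optimal and specific to the cube.** The rate $s^{-1/2}$ is necessary for every $d$. If codes are restricted to a general subset of the cube, a sample of size nearly linear in $d$ can be necessary.

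All results are worst-case statements about stress. We make no claim about retrieval precision and report no experiments.

## II. Related Work

ITQ [2] and AIBC [3] learn perceptrons directly. Two-step methods [4] infer free codes first and then fit hash functions to them. Raziperchikolaei and Carreira-Perpiñán [5] observed experimentally that the fitted functions can have a larger loss than the free codes. Neyshabur et al. [6] studied parametric query maps paired with free database codes. The lower bounds of Yi et al. [7] concern the number of bits needed by any embedding. Our lower bound instead compares perceptrons with free codes on the same data, and it allows the perceptrons any number of bits.

BMDS is a dense pairwise constraint problem over an alphabet of size $2^d$. For Boolean problems of this kind, a random subinstance of size $O(\varepsilon^{-4})$ was long known to estimate the optimum within $\varepsilon$ [8], [9]. The optimal size $O(\varepsilon^{-2})$ was obtained recently for Max-Cut by Bender and Krauthgamer [10] and by He [11], and for constant-size alphabets by Bei and Wu [12]. For cuts into $q$ parts, [10] gives $O(\varepsilon^{-2}\log 2q)$. Even a bound of that form would require order $d/\varepsilon^2$ samples for BMDS. We replace $d$ by a power of $\log d$.

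Several of our tools are borrowed. Greedy completion in random order was analyzed for Max-Cut by Mathieu and Schudy [13]. Subsampling an average to bound covering numbers is Maurey's method [14], and its uniform version underlies the approximation of zonoids [15]. Using different sample sizes for the terms of a telescoping sum is the idea of multilevel Monte Carlo [16].

## III. Background

Throughout, $c,C>0$ are absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We write $\operatorname{avg}_j=\frac1d\sum_{j=1}^d$ and $a_+=\max\{a,0\}$.

A *coded distribution* $\pi$ is a probability measure on pairs $(x,y)$, where $x\in\mathbb R^m$ is a unit vector and $y\in[-1,1]^d$. It is *binary* if $y\in\{-1,1\}^d$ almost surely. Define the insertion cost and the stress by

$$\ell_\pi(x,y)=\mathbb E_{(x',y')\sim\pi}\Big(\frac{y^Ty'}{d}-x^Tx'\Big)^2,\qquad L(\pi',\pi)=\mathbb E_{\pi'}\,\ell_\pi,\qquad L(\pi)=L(\pi,\pi).$$

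We identify a database $X\in\mathbb R^{m\times n}$ having codes $Y$ with the uniform measure on its $n$ pairs. Its stress is $\|Y^TY-dX^TX\|_F^2/(nd)^2$, the normalized BMDS objective.

For a data distribution $\mu$ and a hash map $h$, let $\mu_h$ be the law of $(x,h(x))$. Then $L(\mu_h,\pi)$ is the error between fresh queries and the database $\pi$.

The out-of-sample problem [1, Eq. (15)] is

$$\min_{y\in\{-1,1\}^d}\ell_\pi(x,y).\tag{1}$$

We also use its relaxation

$$\min_{y\in[-1,1]^d}\ell_\pi(x,y).\tag{2}$$

Ties are broken by a fixed measurable rule. *Rounding* a fractional code means drawing independent signs whose means are its entries.

A *perceptron* is a map $h(x)=\operatorname{sgn}(Ax)$, with $\operatorname{sgn}0=1$ and no offset. QLS is the perceptron with $A=(YY^T)^{-1}YX^T$.

## IV. The Price of Extension

### A. Extension by Perceptrons

Let $w$ be uniform on the unit sphere of $\mathbb R^{m-2}$, and put

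$$v_\pm=\frac{(1,\pm1,0)}{\sqrt2},\qquad p=\frac{(1,0,w)}{\sqrt2},\qquad q=\frac{(1,0,\sqrt7\,w)}{\sqrt8}.$$

Choose each of $v_+,v_-$ with probability $(1-\delta)/2$ and each of $p,q$ with probability $\delta/2$. Multiply the result by a uniform random sign. This gives a centered distribution $\mu^{m,\delta}$ on unit vectors.

**Theorem 1.** *There is an absolute constant $m_0\ge8$ such that the following hold for $m\ge m_0$, $0<\delta\le1/2$ and $\mu=\mu^{m,\delta}$.*

*(a) If $8\mid d$, some binary coded distribution with marginal $\mu$ has stress at most $4\delta^2/\min\{m,d\}$.*

*(b) Let $d$ be arbitrary, and let $\pi$ be any coded distribution giving mass at least $1/16$ to each of $x=v_+$ and $x=v_-$. Every perceptron $h$ satisfies $L(\mu_h,\pi)\ge c\delta$. In particular, $L(\mu_h)\ge c\delta$.*

*(c) For every $d$, every map $h(x)=\operatorname{sgn}(Ax+\beta)$ with offsets satisfies $L(\mu_h)\ge c\delta^2$.*

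Proofs are given in the appendices. The obstruction is that half of the bits must be constant on the points $p$ but have mean $1/2$ on the points $q$. A perceptron can vary within a class only through a projection of $w$, and this projection has nearly Gaussian tails. Enough variation on $q$ therefore causes errors on $p$.

Since (b) allows arbitrary database codes, updating the perceptron does not help. Write $L_t$ for the stress of the first $t$ coded points of a sequence.

**Corollary 1.** *Let $x_1,x_2,\dots$ be i.i.d. from the distribution in Theorem 1. Code the first $s$ points by any rule that sees only these points. For $t>s$ use $y_t=\operatorname{sgn}(A_tx_t)$, where $A_t$ is any function of the earlier points and codes. Then $\mathbb EL_n\ge c\delta$ for all $n\ge\max\{2s,C\}$.*

This includes the sampling and online schemes of [1]. The next theorem shows that the example is extremal.

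**Theorem 2.** *For every binary coded distribution $\pi$ with marginal $\mu$, there is a $d$-bit perceptron $h$ such that*

$$\max\{L(\mu_h),\,L(\mu_h,\pi)\}\le36\sqrt{\min\{m,d\}\,L(\pi)}.$$

Taking $\delta=\sqrt{r\eta}/2$ in Theorem 1 gives the law $\Theta(\sqrt{r\eta})$ stated in Section I.

Our constant $c$ is very small, but the loss of QLS itself can be large. Let $x=\sigma(\gamma,\sqrt{1-\gamma^2}\,w')$, where $\sigma$ is a uniform sign, $w'$ is a uniform unit vector, and $0<\gamma<1$ makes $d(1+\gamma)/2$ an integer. Let $y$ be $\sigma$ times an independent uniform sign vector whose entries average to $\gamma$. The computation in Appendix A bounds the stress by $1/(d-1)+1/(m-1)$.

Here $\mathbb Eyx^T=\gamma^2\mathbf 1e_1^T$, and $\mathbf 1$ is an eigenvector of $\mathbb Eyy^T$. With these exact moments QLS outputs $\sigma\mathbf 1$. Its stress is at least $(1-\gamma^2)^2$, which is close to 1 for small $\gamma$.

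### B. Extension Without a Prescribed Hash Map

We now show that the loss comes from the perceptron and not from problem (1). Consider a database $(x_i,y_i)_{i\le t}$, and put

$$\widehat\Sigma=\frac1t\sum_ix_ix_i^T,\qquad a_j=\frac1t\sum_iy_{ij}x_i,\qquad u_j=\frac{(y_{1j},\dots,y_{tj})}{\sqrt t}.$$

Expanding the square shows that the value of (1) is $x^T\widehat\Sigma x-F(x)$, where

$$F(x)=\max_{y\in\{-1,1\}^d}\Big\{2\operatorname{avg}_jy_ja_j^Tx-\|\operatorname{avg}_jy_ju_j\|^2\Big\}.\tag{3}$$

The value of (2) is $x^T\widehat\Sigma x-\bar F(x)$, where $\bar F$ is the same maximum over $[-1,1]^d$. We have $\|u_j\|\le1$, and $a_ja_j^T\preceq\widehat\Sigma$ by Cauchy–Schwarz.

For $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le2$, let $\mathcal F_\Sigma$ consist of all functions $F$ and $\bar F$ whose parameters satisfy $a_ja_j^T\preceq\Sigma$ and $\|u_j\|\le1$. These functions are bounded by 4 in absolute value on the unit sphere. The main step is that this class is much smaller than its number of parameters suggests.

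**Lemma 1.** *For every probability measure $\nu$ on the unit sphere, the number $N(\tau)$ of $L^2(\nu)$ balls of radius $\tau$ needed to cover $\mathcal F_\Sigma$ satisfies*

$$\log N(\tau)\lesssim\begin{cases}\tau^{-2}\log^5(8/\tau),&2/d\le\tau\le4,\\ (d/\tau)\log(8/\tau),&0<\tau<2/d.\end{cases}$$

Define

$$\rho(t)=\frac{\log^{7/2}(2\min\{d,t\})}{\sqrt t}.$$

A sequence is *exchangeable* if its law is invariant under permutations. An i.i.d. sample is exchangeable, and so is a fixed database in uniformly random order.

**Lemma 2.** *Let $x_1,\dots,x_{t+k}$ be exchangeable unit vectors, with $1\le k\le t$. For codes $Y\in[-1,1]^{d\times t}$ of the first $t$ points, let $g_Y(x)$ be the value of (1). Then*

$$\mathbb E\sup_Y\Big|\frac1k\sum_{i=t+1}^{t+k}g_Y(x_i)-\frac1t\sum_{i=1}^tg_Y(x_i)\Big|\lesssim\rho(k).$$

*The same holds for the value of (2).*

**Theorem 3.** *Let $x_1,\dots,x_s$ be i.i.d. from any distribution $\mu$ on the unit sphere. For $Y\in\{-1,1\}^{d\times s}$, let $\pi_Y$ be the coded sample and let $h_Y(x)$ solve (1) against it. Then*

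$$\mathbb E\max_Y\big(L(\mu_{h_Y},\pi_Y)-L(\pi_Y)\big)_+\le C\rho(s).$$

*If $h_Y$ instead rounds a solution of (2), the bound is $C\rho(s)+1/d$.*

The maximum is inside the expectation, so the theorem applies to every training algorithm. It needs no independence assumption on the bits, in contrast to the analysis of QLS in [1].

### C. Sampling and Online Extension

Start from binary codes for the first $s$ points. For $t=s,\dots,n-1$, solve (1) for $x_{t+1}$ against all $t$ points coded so far, and add the result to the database. Call this the *exact rule*. The *relaxed rule* solves (2), keeps the fractional solution for use in later steps, and outputs its rounding. Neither rule changes an earlier code.

**Theorem 4.** *Let $x_1,\dots,x_n$ be exchangeable unit vectors. Code the first $s$ points by any binary rule that sees only these points. The exact rule satisfies*

$$\mathbb E(L_n-L_s)_+\le C\rho(s).$$

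*The binary output of the relaxed rule has expected stress at most $\mathbb EL_s+C\rho(s)+1/d$.*

*In particular, take a fixed database with optimal stress $\mathrm{OPT}$, order it randomly, and code the first $s$ points optimally. The exact rule then gives $\mathbb EL_n\le\mathrm{OPT}+C\rho(s)$.*

Thus $O(\varepsilon^{-2}\log^7(2\min\{d,1/\varepsilon\}))$ sampled points suffice for additive error $\varepsilon\le1$.

On $\mu^{m,1/2}$ with $8\mid d$, both rules started from an optimal sample code have expected stress $O(1/m+1/d+\rho(s))$. Every scheme in Corollary 1 stays above a constant on the same data.

### D. Complexity Analysis

The minimizers of (1) and (2) depend on the database only through $YY^T$ and $YX^T$. These matrices need $O(d^2+md)$ memory and update time. The exact rule can be implemented by enumerating $2^d$ codes. The relaxed rule solves one convex quadratic program in $d$ variables with box constraints. This takes polynomial time, though it costs more than the single matrix-vector product of QLS. We do not address the cost of finding good codes for the initial sample.

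## V. Tightness

The rate in Theorem 4 is optimal up to its logarithmic factor, for every code length.

**Theorem 5.** *There is a distribution on four unit vectors in the plane with the following property. Let $d\ge1$, $s\ge C$ and $n\ge Cs$, and draw $n$ points independently. Let $L_s$ be the optimal stress of the first $s$ points, and let $L_n$ be the stress of any binary code for all $n$ points. Then $\mathbb E(L_n-L_s)_+\ge c/\sqrt s$.*

The weak dependence on $d$ uses the fact that all $2^d$ codes are available.

**Theorem 6.** *For every sufficiently large $s$, there are a distribution $\mu$, a length $d=\Theta(s\log^2s)$ and a codebook $\mathcal Y\subseteq\{-1,1\}^d$ with the following property. With probability at least $1/2$, an i.i.d. sample of size $s$ has a coding $\pi$ by words of $\mathcal Y$ such that*

$$L(\pi)=0\qquad\text{and}\qquad\mathbb E_{x\sim\mu}\min_{y\in\mathcal Y}\ell_\pi(x,y)\ge\frac c{\log s}.$$

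For a general codebook, therefore, order $d/\log^2d$ samples can leave a gap of order $1/\log d$. For the full cube, Theorem 3 achieves a smaller gap with polylogarithmically many samples.

## VI. Conclusion

Free binary codes can be far more accurate than perceptrons, and on i.i.d. or randomly ordered data this accuracy transfers to new points. Extension by perceptrons can raise a stress $\eta$ to order $\sqrt{\min\{m,d\}\,\eta}$. Solving the original out-of-sample problem adds only $s^{-1/2}$, up to logarithms. We do not know whether the logarithmic factor is necessary, or whether a polynomial-time rule can avoid the term $1/d$.

## Appendix A: Proofs of Theorem 1 and Corollary 1

*Part (a).* Split the bits into two halves. Given $x$, choose the first half uniformly among sign vectors with average $\sqrt2x_1$, and the second independently among those with average $\sqrt2x_2$. These averages lie in $\{0,\pm\frac12,\pm1\}$, so they are attainable when $8\mid d$.

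Let $b_1,b_2$ be the normalized indicator vectors of the two halves, and write $x=(x_1,x_2,\xi)$. Then $y/\sqrt d=x_1b_1+x_2b_2+\zeta$, where $\zeta\perp b_1,b_2$ and $\|\zeta\|=\|\xi\|\le1$. The error for a pair of points is $\zeta^T\zeta'-\xi^T\xi'$. It vanishes unless both points have type $\pm p$ or $\pm q$, which has probability $\delta^2$.

Condition on these types. By permutation symmetry, $\|\mathbb E\zeta\zeta^T\|\le1/(d/2-1)$. Also $\|\mathbb E\xi\xi^T\|\le1/(m-2)$, and $\xi$ is centered and independent of $\zeta$. The stress is therefore at most

$$\delta^2\Big(\frac2{d-2}+\frac1{m-2}\Big)\le\frac{4\delta^2}{\min\{m,d\}}.$$

*Part (b).* Put $T(\kappa)=2\Pr(\sqrt{m-2}\,w_1>\kappa)$. As $m\to\infty$, the variable $\sqrt{m-2}\,w_1$ tends in law to a standard normal. The limits of $T(3/\sqrt7)$ and $T(3)$ are about $0.257$ and $0.0027$. Choose $m_0$ so that for $m\ge m_0$,

$$T(3/\sqrt7)\le1/3,\qquad T(3)\ge1/500.\tag{4}$$

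Considering $\kappa\ge3$ and $\kappa<3$ separately gives $T(\kappa/\sqrt7)\le\frac13+1000\,T(\kappa)$ for all real $\kappa$.

Let $p_j,q_j$ be the means of $h_j$ on the classes $p,q$. We claim that for either sign $\sigma$,

$$1-\sigma q_j\le\tfrac13+1000(1-\sigma p_j).\tag{5}$$

Write row $j$ of $A$ as $(\alpha_1,\alpha_2,b)$. If $b=0$, then $p_j=q_j$ and (5) holds. Otherwise, put $\kappa=\sigma\alpha_1\sqrt{m-2}/\|b\|$. Then $1-\sigma p_j=T(\kappa)$ and $1-\sigma q_j=T(\kappa/\sqrt7)$, which proves (5).

Let $f_j^\pm=\mathbb E_\pi[y_j\mid x=v_\pm]$. Put $\phi_j=(f_j^++f_j^-)/2$ and $\psi_j=(f_j^+-f_j^-)/2$, so that $|\phi_j|+|\psi_j|\le1$.

For each query class in $\{v_+,p,q\}$ and each database class in $\{v_+,v_-\}$, take the conditional mean of $h(x)^Ty'/d-x^Tx'$. Let $\theta$ be the largest absolute value of these six means. Each query class has mass at least $\delta/4$, so Jensen's inequality gives $L(\mu_h,\pi)\ge\delta\theta^2/64$. By the definition of $\theta$,

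$$\operatorname{avg}_jh_j(v_+)\psi_j\ge\tfrac12-\theta,\qquad\operatorname{avg}_jp_j\phi_j\ge\tfrac12-\theta,\qquad\operatorname{avg}_jq_j\phi_j\le\tfrac14+\theta.$$

The first two inequalities show that $S=\operatorname{avg}_j|\phi_j|$ lies within $\theta$ of $1/2$. Apply (5) with $\sigma=\operatorname{sgn}\phi_j$, multiply by $|\phi_j|$, and average over $j$. This gives

$$S-\tfrac14-\theta\le S/3+2000\,\theta.$$

Hence $2002\,\theta\ge1/12$, which proves the first claim. The second follows by taking $\pi=\mu_h$.

*Part (c).* Consider the five classes $v_+,v_-,p,q,-q$. Now let $\theta$ be the largest absolute conditional mean error over all pairs of these classes, including equal classes, with both points coded by $h$. Then $L(\mu_h)\ge\delta^2\theta^2/16$.

Let $q_j'$ be the mean of $h_j$ on $-q$, and put $\phi_j=(h_j(v_+)+h_j(v_-))/2\in\{0,\pm1\}$. The normalized Gram matrix of the class means of $h$ is entrywise within $\theta$ of the Gram matrix of the class means of $x$. Since $(v_++v_-)/2=\mathbb Ep=2\mathbb Eq$, we obtain

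$$\operatorname{avg}_j\big[(p_j-\phi_j)^2+(q_j-\phi_j/2)^2+(q'_j+\phi_j/2)^2\big]\le9\theta,\qquad\operatorname{avg}_j\phi_j^2\ge\tfrac12-\theta.$$

Suppose $36\theta<500^{-2}$. Then some $j$ has $|\phi_j|=1$ and all three differences smaller than $1/500$ in absolute value. Its row has $b\ne0$, since otherwise $q_j=\pm1$. Multiply the row and its offset by $\phi_j\sqrt{m-2}/\|b\|$. The three means are now within $1/500$ of $1$, $\frac12$ and $-\frac12$, with strict inequality, and

$$1-q_j=T\Big(\frac{\alpha_1+\sqrt8\beta_j}{\sqrt7}\Big),\quad1+q_j'=T\Big(\frac{\alpha_1-\sqrt8\beta_j}{\sqrt7}\Big),\quad1-p_j=T(\alpha_1+\sqrt2\beta_j).$$

The first two quantities exceed $1/3$. By (4), $\alpha_1\pm\sqrt8\beta_j<3$, and so $\alpha_1+\sqrt2\beta_j<3$. Then $1-p_j\ge1/500$, a contradiction. ∎

*Proof of Corollary 1.* Let $\pi_t$ be the database of the first $t$ points. Each of $v_\pm$ has probability at least $1/8$. For $t\ge C$, Chebyshev's inequality shows that $\pi_t$ satisfies the hypothesis of (b) with probability at least $1/2$.

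The point $x_{t+1}$ is independent of $(\pi_t,A_{t+1})$. Hence $\mathbb E\,\ell_{\pi_t}(x_{t+1},y_{t+1})\ge c\delta$ for $t\ge\max\{s,C\}$. The result follows from

$$n^2L_n\ge\sum_{n/2\le t<n}2t\,\ell_{\pi_t}(x_{t+1},y_{t+1}).\qquad∎$$

## Appendix B: Proof of Theorem 2

Let $K$ and $G$ be the integral operators on $L^2(\pi)$ with kernels $y^Ty'/d$ and $x^Tx'$. Both are positive semidefinite with trace 1, and $\|K-G\|_F^2=L$, where $L=L(\pi)$.

Let $P$ be the orthogonal projection onto the linear functions of $x$, and let $Q=I-P$. Then $QG=0$. Put

$$e=\operatorname{tr}(QKQ)=\operatorname{avg}_j\mathbb E(y_j-Py_j)^2.$$

Since $P$ has rank at most $m$, we have $e=\operatorname{tr}(P(G-K))\le\sqrt{mL}$. Since $QKQ=Q(K-G)Q$ has rank at most $d$, we also have $e\le\sqrt{dL}$.

Define the perceptron $h_j=\operatorname{sgn}(Py_j)$. Let $B(x,y)$ be the fraction of bits on which $h(x)$ and $y$ differ. A differing bit has $|y_j-Py_j|\ge1$, so $\mathbb EB^2\le\mathbb EB\le e$.

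Replacing one or both codes of a pair by the values of $h$ changes their normalized inner product by at most $2B+2B'$. Both stresses in the theorem are therefore at most $(\sqrt L+4\sqrt e)^2\le2L+32e$. Finally, $L\le4$ gives $2L\le4\sqrt L$. ∎

## Appendix C: Proof of Lemma 1

*Step 1: Coordinates.* Choose an orthonormal basis of $\mathbb R^m$ that diagonalizes $\Sigma+\int xx^Td\nu$ with decreasing eigenvalues. The $i$-th eigenvalue is at most $3/i$. This basis is common to the whole class.

A function in the class depends on the $u_j$ only through their Gram matrix. We may therefore take $u_j\in\mathbb R^d$, with $R=\operatorname{avg}_ju_ju_j^T$ diagonal and decreasing. Then $R_{ii}\le1/i$.

For a vector $v$, let $v^{<l}$, $v^l$ and $v^{\ge l}$ keep the coordinates with $i<2^l$, $2^l\le i<2^{l+1}$ and $i\ge2^l$, respectively, and set the others to zero. Define the compact convex set

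$$E=\{\lambda\in\mathbb R^d:\|\lambda^{\ge l}\|^2\le2^{-l}\text{ for all }l\ge0\}.$$

Every $\lambda=\operatorname{avg}_jy_ju_j$ with $y\in[-1,1]^d$ satisfies $\lambda\lambda^T\preceq R$, and so lies in $E$. Similarly, $\|a_j^{\ge l}\|^2\le3\cdot2^{-l}$. Hence

$$\int(x^Ta_j^{\ge l})^2d\nu\le9\cdot4^{-l},\qquad\operatorname{avg}_j(u_j^T\lambda^{\ge l})^2\le4^{-l}\quad(\lambda\in E).\tag{6}$$

The same bounds hold for the blocks $a_j^l$ and $\lambda^l$. Fix an integer $K\ge1$ and put $\epsilon=2^{-K}$.

*Step 2: Fine scales.* Replace $a_j$ by $a_j^{<K}$. By (3) and (6), this changes $F$ or $\bar F$ by at most $6\epsilon$ in $L^2(\nu)$. Next move each $a_j^{<K}$ and each $u_j$ to a fixed $\epsilon$-net of the ball of radius $\sqrt2$ or 1, respectively. This changes the function by at most $4\epsilon$.

The logarithm of the number of outcomes is $O(d(2^K+d)K)$. Taking $\epsilon$ to be a small constant multiple of $\tau<2/d$ gives the second bound.

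*Step 3: Duality.* Rounding $y$ preserves the linear term of (3) in expectation. It raises the expected squared norm by at most $d^{-2}\sum_j\|u_j\|^2\le1/d$. Thus $0\le\bar F-F\le1/d$. For $\tau\ge2/d$ it therefore suffices to cover the functions $\bar F$ at radius $\tau/2$.

For $v\in E$ we have $-\|v\|^2=\min_{\lambda\in E}(\|\lambda\|^2-2\lambda^Tv)$. The minimax theorem gives

$$\bar F(x)=\min_{\lambda\in E}\Big\{\|\lambda\|^2+2\operatorname{avg}_j|x^Ta_j-\lambda^Tu_j|\Big\}.\tag{7}$$

We approximate the average in (7) uniformly in $\lambda$. Put

$$P_j^l(x,\lambda)=x^Ta_j^{<l}-\lambda^Tu_j^{<l},\qquad D_j^l=|P_j^{l+1}|-|P_j^l|.$$

Then $|P_j^K|=\sum_{l=0}^{K-1}D_j^l$ and $|D_j^l|\le|x^Ta_j^l|+|\lambda^Tu_j^l|$. Replace the average in (7) by $\operatorname{avg}_j|P_j^K|$. By (6), the supremum over $\lambda\in E$ of the resulting error has $L^2(\nu)$ norm at most $4\epsilon$.

*Step 4: Sampling each level.* For $0\le l<K$, draw $N=N_l=K4^K2^{-l}$ independent uniform indices $J_1,\dots,J_N$ from $\{1,\dots,d\}$. Set

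$$e_l(x)=\sup_{\lambda\in E}\Big|\frac1N\sum_{i=1}^ND_{J_i}^l(x,\lambda)-\operatorname{avg}_jD_j^l(x,\lambda)\Big|.$$

Each $D_j^l$ is 2-Lipschitz in $\lambda$ and depends on fewer than $2^{l+1}$ of its coordinates. At a cost of $4\epsilon$, the supremum can therefore be restricted to a finite subset of $E$ whose cardinality has logarithm $O(2^lK)$. Symmetrization and the sub-Gaussian maximal inequality give, for each $x$,

$$\mathbb Ee_l(x)^2\lesssim\epsilon^2+\frac{2^lK}{N}\,\mathbb E\sup_{\lambda\in E}\frac1N\sum_iD_{J_i}^l(x,\lambda)^2.\tag{8}$$

The last expectation is at most

$$2\operatorname{avg}_j(x^Ta_j^l)^2+2\cdot2^{-l}\,\mathbb E\Big\|\frac1N\sum_iu_{J_i}^l(u_{J_i}^l)^T\Big\|.$$

The matrix Chernoff bound [17, Theorem 5.1.1] states that independent $k\times k$ matrices $0\preceq Z_i\preceq I$ satisfy

$$\mathbb E\Big\|\sum_iZ_i\Big\|\le(\mathrm e-1)\Big\|\sum_i\mathbb EZ_i\Big\|+\log k.$$

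Here $k\le2^l$ and $N\ge K2^l$, so the expected norm above is at most $3\cdot2^{-l}$. Integrating (8) and using (6), we find

$$\mathbb E\int e_l^2\,d\nu\lesssim\epsilon^2+\frac{2^lK}{N_l}\,4^{-l}=2\epsilon^2.$$

Some choice of the indices therefore has $\sum_{l<K}\|e_l\|_{L^2(\nu)}\lesssim K\epsilon$.

*Step 5: Counting.* For each index $j$ sampled at level $l$, move $a_j^{<l+1}$ and $u_j^{<l+1}$ to fixed $\epsilon$-nets. This changes its term $D_j^l$ by at most $4\epsilon$ and takes $O(2^lK)$ bits to record.

Substitute the sum of the sampled, discretized averages into (7). The resulting function is within $CK\epsilon$ of $\bar F$ in $L^2(\nu)$. The set $E$ is fixed, so this function is determined by

$$O\Big(\sum_{l<K}N_l2^lK\Big)=O(K^34^K)$$

bits. Choose the least $K$ with $CK2^{-K}\le\tau/2$. Then $K\lesssim\log(8/\tau)$ and $2^K\lesssim K/\tau$, which gives the first bound. ∎

## Appendix D: Proofs of Lemma 2 and Theorems 3 and 4

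*Proof of Lemma 2.* Symmetrization and Dudley's entropy bound [18, Chapters 4–5] give the following standard estimate. Consider a class bounded by 4 whose covering numbers are at most $N(\tau)$ for every probability measure. The expected supremum of the deviation between its empirical means over $k$ i.i.d. points and its true means is at most

$$C\inf_{0\le\tau_0\le4}\Big(\tau_0+\frac1{\sqrt k}+\frac1{\sqrt k}\int_{\tau_0}^4\sqrt{\log N(\tau)}\,d\tau\Big).$$

Apply Lemma 1, with $\tau_0=0$ if $d\le k$ and $\tau_0=2/k$ otherwise. The deviation for $\mathcal F_\Sigma$ is $O(\rho(k))$.

The same bound holds for sampling without replacement. Indeed, the expectation of a convex function of a vector sum is no larger without replacement than with replacement [19], [20].

Condition on the multiset $U$ of all $t+k$ points. The first $t$ points and the last $k$ points are each a uniform sample without replacement from $U$. Let $\Sigma$ be twice the second moment matrix of $U$. Since $k\le t$, we have $\widehat\Sigma\preceq\Sigma$. Thus, for every $Y$,

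$$g_Y(x)=x^T\widehat\Sigma x-f(x)\qquad\text{for some }f\in\mathcal F_\Sigma,$$

and this class depends only on $U$. Comparing both sample means of $f$ with its mean on $U$ bounds its contribution by $C(\rho(t)+\rho(k))$.

Since $\|\widehat\Sigma\|_F\le1$, the quadratic term contributes at most the Frobenius distance between the second moment matrices of the two samples. Its expectation is at most $t^{-1/2}+k^{-1/2}$. Finally,

$$\rho(t)\lesssim(k/t)^{1/4}\rho(k)\qquad(t\ge k),\tag{9}$$

because $\log(2\min\{d,t\})\le\log(2\min\{d,k\})+\log(t/k)$. ∎

*Proof of Theorem 3.* The code $y_i$ is feasible for $x_i$, so

$$\frac1s\sum_{i\le s}g_Y(x_i)\le L(\pi_Y).\tag{10}$$

Also $L(\mu_{h_Y},\pi_Y)=\int g_Y\,d\mu$. Apply Lemma 2 with $t=k=s$, and use Jensen's inequality to integrate out the last $s$ points. The argument for (2) is the same. By Step 3 of Appendix C, rounding adds at most $1/d$ to the expected insertion cost. ∎

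*Proof of Theorem 4.* We treat both rules together. For the relaxed rule, $L_t$ denotes for now the stress of the fractional codes. Let $g_t$ be the optimal insertion cost against the first $t$ points. The new diagonal error is at most 1, so

$$(t+1)^2L_{t+1}\le t^2L_t+2t\,g_t(x_{t+1})+1.$$

Consequently,

$$L_{t+1}-L_t\le\frac{2t}{(t+1)^2}\big(g_t(x_{t+1})-L_t\big)+\frac1{(t+1)^2}.\tag{11}$$

Let $\bar g_t=\mathbb E[g_t(x_{t+1})\mid x_1,\dots,x_t]$ and $k_t=\min\{t,n-t\}$. By exchangeability, $\bar g_t$ is also the conditional expectation of the average of $g_t$ over the next $k_t$ points. Lemma 2 and (10), applied at time $t$, give

$$\mathbb E(\bar g_t-L_t)_+\lesssim\rho(k_t).$$

The differences $g_t(x_{t+1})-\bar g_t$ are martingale differences bounded by 4. Their sum with the weights in (11) has $L^2$ norm $O(s^{-1/2})$. Summing (11) therefore gives

$$\mathbb E(L_n-L_s)_+\lesssim\frac1{\sqrt s}+\sum_{t=s}^{n-1}\frac{\rho(k_t)}t.$$

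By (9), the terms with $t\le n/2$ sum to $O(\rho(s))$. The remaining terms sum to at most

$$\frac2n\log^{7/2}(2\min\{d,n\})\sum_{k\le n}k^{-1/2}\lesssim\rho(n)\lesssim\rho(s).$$

This proves the bound for the exact rule and for the fractional codes.

Condition on all points and fractional codes. Rounding makes the diagonal errors zero. It preserves the mean of every off-diagonal normalized inner product and gives it variance at most $1/d$. This proves the bound for the relaxed rule.

For the last claim, restrict an optimal code of the database to the random sample. Its expected stress is $\frac{1-1/s}{1-1/n}\mathrm{OPT}\le\mathrm{OPT}$, and the optimal sample code is no worse. ∎

## Appendix E: Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Give mass $1/6$ to each of three unit vectors at mutual angles of $120^\circ$, and mass $1/2$ to a fourth unit vector $v$. Let $\omega$ be this vector of masses, and let $\omega_t$ be the empirical frequencies among the first $t$ points. Then $\mathbb E\|\omega_t-\omega\|_1^2\le4/t$.

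For a fixed $d$, choose one codeword per atom so as to minimize the stress under $\omega$. Let $L^*$ be this minimum, and let $H$ be the $4\times4$ matrix of its squared errors. Thus $L^*=\omega^TH\omega$, and the entries of $H$ lie in $[0,4]$.

In any coded database, we may give all copies of an atom the codeword of the copy with the least total error against the other atoms. This does not raise the stress, since the error between copies becomes zero. Doing so for each atom in turn shows that

$$L_n\ge L^*-8\|\omega_n-\omega\|_1.$$

Put $\ell=H\omega$. Using the chosen codewords on the first $s$ points gives

$$L_s\le\omega_s^TH\omega_s\le L^*+2\ell^T(\omega_s-\omega)+4\|\omega_s-\omega\|_1^2.$$

Over the nine ordered pairs of triangle vertices, the mean of $x^Tx'$ is zero. The mean of $y^Ty'/d$ is at least $1/9$, because a sum of three signs is nonzero. The mean of $H$ over these pairs is therefore at least $1/81$.

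Since $H_{vv}=0$, the mean of $\ell$ over the triangle exceeds $\ell_v$ by at least $1/162$. Thus $\ell$ is bounded and has variance at least $c$ under $\omega$, uniformly in $d$.

The centered variable $Z=\ell^T(\omega_s-\omega)$ satisfies $\mathbb EZ^2\ge c/s$ and $\mathbb EZ^4\le C/s^2$. Hölder's inequality gives $2\mathbb E(-Z)_+=\mathbb E|Z|\ge c/\sqrt s$. Hence

$$\mathbb E(L_n-L_s)_+\ge\frac c{\sqrt s}-\frac{16}s-\frac{16}{\sqrt n},$$

which proves the theorem when $s$ and $n/s$ are large enough. ∎

*Proof of Theorem 6.* Let $m=\lceil16\log s\rceil$, and let $\mu$ be uniform on $\{\pm1\}^m/\sqrt m$. Put $k=12sm$ and $d=km$.

For each of the $2^{sm}$ possible sample sequences $S$, choose $\xi_S\in\{\pm1\}^k$ so that $|\xi_S^T\xi_{S'}|\le k/2$ whenever $S\ne S'$. Such vectors exist, since by Hoeffding's inequality a random choice fails with probability at most $4^{sm}\mathrm e^{-k/8}<1$. Define

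$$\mathcal Y=\{\xi_S\otimes\sqrt m\,x:\ S\text{ a sample sequence},\ x\text{ a point of }S\}.$$

Code each point $x_i$ of the observed sample $S$ by $\xi_S\otimes\sqrt m\,x_i$. This coding has stress zero.

Since $\mathbb E\|\widehat\Sigma-I/m\|_F^2\le1/s$, we have $\widehat\Sigma\succeq I/(2m)$ with probability at least $1-4m^2/s\ge1/2$. Assume that this holds.

Giving a query $x$ the word $\xi_{S'}\otimes\sqrt m\,x'$ costs

$$(\gamma x'-x)^T\widehat\Sigma(\gamma x'-x)\ge\frac{\|\gamma x'-x\|^2}{2m},\qquad\gamma=\frac{\xi_S^T\xi_{S'}}k.$$

If $S'\ne S$, then $\|\gamma x'-x\|\ge1/2$. If $S'=S$, then $\|x'-x\|\ge1$ unless $x^Tx_i>1/2$ for some $i$. The latter event has probability at most $s\,\mathrm e^{-m/8}\le1/s$. The expected cost of the best word is therefore at least $(1-1/s)/(8m)$. ∎

## References

[1] Y. Huang and Z. Lin, "Binary multidimensional scaling for hashing," *IEEE Trans. Image Process.*, doi:10.1109/TIP.2017.2759250.

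[2] Y. Gong, S. Lazebnik, A. Gordo, and F. Perronnin, "Iterative quantization: A procrustean approach to learning binary codes for large-scale image retrieval," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, no. 12, 2013.

[3] F. Shen, W. Liu, S. Zhang, Y. Yang, and H. T. Shen, "Learning binary codes for maximum inner product search," in *Proc. ICCV*, 2015.

[4] G. Lin, C. Shen, D. Suter, and A. van den Hengel, "A general two-step approach to learning-based hashing," in *Proc. ICCV*, 2013.

[5] R. Raziperchikolaei and M. Á. Carreira-Perpiñán, "Optimizing affinity-based binary hashing using auxiliary coordinates," arXiv:1501.05352, 2015.

[6] B. Neyshabur et al., "The power of asymmetry in binary hashing," in *Proc. NIPS*, 2013.

[7] X. Yi, C. Caramanis, and E. Price, "Binary embedding: Fundamental limits and fast algorithm," in *Proc. ICML*, 2015.

[8] N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. Syst. Sci.*, vol. 67, 2003.

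[9] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

[10] I. Bender and R. Krauthgamer, "Optimal sample complexity for Max-Cut," arXiv:2611.03205, 2026.

[11] S. He, "Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound," arXiv:2611.00682, 2026.

[12] X. Bei and W. Wu, "The optimizer's windfall: Bounding hindsight gain under random restrictions," arXiv:2611.03468, 2026.

[13] C. Mathieu and W. Schudy, "Yet another algorithm for dense max cut: Go greedy," in *Proc. SODA*, 2008.

[14] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[16] M. B. Giles, "Multilevel Monte Carlo path simulation," *Oper. Res.*, vol. 56, 2008.

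[17] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[18] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge Univ. Press, 2019.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[20] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.
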